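# Estimating Repeatedly Nested Expectations in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A repeatedly nested expectation alternates $T$ conditional expectations with nonlinear scalar functions, called links. Multilevel Monte Carlo estimates it efficiently for fixed $T$, but known cost bounds grow at least exponentially with $T$, even when no link amplifies errors. We show that this growth is avoidable. For arbitrary bounded $1$-Lipschitz links and any process with a conditional simulator, additive accuracy $\varepsilon$ takes $(T/\varepsilon)^{O(1)}$ simulator calls and arithmetic operations. The links need not be smooth, convex, or monotone, and the bound is independent of the state space. For $L$-Lipschitz links with $L\ge1$, the minimax complexity is $(TL^{T-1}/\varepsilon)^{\Theta(1)}$. Our algorithm uses two cheaper interval predictors to compress the recursion to a constant number of nonlinear steps. It also gives fully polynomial estimators for nonlinear Bellman equations and dissipative semilinear evolution equations.

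## 1 Introduction

Many learning and decision problems ask for the expectation of a nonlinear function of another expectation. In sequential problems this pattern repeats at every time step. Examples include nested probabilistic inference, policy evaluation with nonlinear backups, and optimal stopping. A single trajectory does not give an unbiased estimate of such a quantity, because expectations and nonlinear functions do not commute.

Nested Monte Carlo replaces each expectation by an average. With $T$ levels and Lipschitz links, it uses $\varepsilon^{-O(T)}$ samples (Rainforth et al., 2018). Syed and Wang (2023) reduce the cost to $O(\varepsilon^{-2})$ for smooth links, and to nearly this rate for Lipschitz links. Their constants grow at least exponentially with $T$, and they leave the treatment of large depth open.

Some growth is necessary when links magnify small differences. For $1$-Lipschitz links this explanation fails, but the known bounds remain exponential. Goldberg and Chen (2018) obtain an exception for optimal stopping, where every link is a maximum with an observed reward. Their cost is $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$, which is polynomial only at fixed accuracy. We therefore ask:

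> *Does nesting itself force superpolynomial simulation cost when no link amplifies errors?*

We show that it does not. We propagate intervals through the recursion and enlarge them under a total budget. A nonlinear link consumes interval width, so the budget limits the nonlinearity encountered along a trajectory. Most links can then be replaced by linear ones. We call the remaining steps *landmarks*.

**Our contributions.**

- **A fully polynomial estimator.** Every nested expectation with bounded $1$-Lipschitz scalar links can be estimated at cost $(T/\varepsilon)^{O(1)}$ (Theorem 2).
- **The role of the Lipschitz constant.** For $L$-Lipschitz links, upper and lower bounds agree up to a fixed power. At constant accuracy, cost polynomial in $T$ is possible exactly when $L\le1+O(\log T/T)$ (Theorem 5).
- **Long-horizon fixed points.** Nonlinear policy evaluation has cost polynomial in the effective horizon and $1/\varepsilon$. An analogous bound holds for dissipative semilinear equations (Section 5).

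The exponent in Theorem 2 is a very large absolute constant. The result settles polynomial solvability and does not improve the rate in $\varepsilon$ at fixed depth.

## 2 Problem Setup

**Nested expectations.** Let $X_0=x_0,X_1,\dots,X_T$ be a Markov chain with kernel $P$ on a measurable space. A state records its time and may contain the entire history. Each state $y$ carries a $1$-Lipschitz *link* $f_y:\mathbb R\to[-1,1]$, measurable in $y$. Set $Z=0$ at time $T$, and at earlier times define
$$
Z(x)=\mathbb E_{y\sim P(x)}\big[f_y(Z(y))\big].\tag{1}
$$
The goal is to estimate $Z(x_0)$. Only arguments in $[-1,1]$ matter, so we take each link to be constant on either side of that interval.

**Access model.** A simulator call at $x_0$, or at a previously generated state $x$, returns an independent successor. Simulator calls, link evaluations, uniform random numbers, and real arithmetic operations have unit cost.

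**Intervals and defects.** For $I=[a,b]$, write $|I|=b-a$, $I^{+c}=[a-c,b+c]$, and $I^{-c}=[a+c,b-c]$, which may be empty. Let $\operatorname{clip}_I$ be the projection onto $I$. The *defect* of a $1$-Lipschitz function is
$$
\operatorname{def}(g,I)=b-a-|g(b)-g(a)|,\qquad \operatorname{def}(g,\varnothing)=0.
$$
It is monotone under inclusion and vanishes exactly when $g$ is an isometry on $I$.

**Bands and predictors.** An *allowance* is a bounded measurable function $r\ge0$ on states. Its budget $\|r\|$ is the supremum, over starting states, of the expected sum of $r$ over all later states. Its *band* is $B_r=\{0\}$ at time $T$ and
$$
B_r(x)=\mathbb E_{y\sim P(x)}\big[f_y(B_r(y))^{+r(y)}\big],
$$
with expectations taken endpoint by endpoint. The band contains $Z(x)$ and grows with $r$.

A *$(D,\delta)$-predictor* is a randomized procedure that takes a state and returns an interval. There must be one allowance $r$ with $\|r\|\le D$ such that, on every state $x$, its output $\widehat I$ satisfies
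$$
Z(x)\in\widehat I\subseteq B_r(x)^{+\delta}\tag{2}
$$
with probability at least $3/4$. The procedure need not know $r$. Taking medians of endpoints amplifies its success probability.

## 3 Compressing Nested Expectations

The budget of a band controls both its width and its total nonlinearity.

**Lemma 1 (Width and defect).** *For every state $x$ at time $t$,*
$$
|B_r(x)|\le2\|r\|,\qquad
\mathbb E_x\sum_{j>t}\operatorname{def}\big(f_{X_j},B_r(X_j)\big)\le4\|r\|.
$$

Appendix A gives the proof. A predictor with small $D$ and $\delta$ therefore determines $Z$ accurately. Constructing such a predictor gives our main result.

**Theorem 2 (Fully polynomial estimation).** *There is an absolute constant $C$ such that, for all $\varepsilon,\beta\in(0,1/2)$, one can estimate $Z(x_0)$ within $\varepsilon$ with probability at least $1-\beta$ at cost $(T/\varepsilon)^C\log(1/\beta)$.*

**Random systems.** We track the two endpoints of an interval separately. A *site* is a pair $v=(x,s)$, where $x$ is a state before time $T$ and $s\in\{+1,-1\}$. A vector $w=(w_+,w_-)$ represents the interval $[-w_-,w_+]$. As in directed interval arithmetic (Kaucher, 1980), put
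$$
F_g(w)=\begin{cases}\max_{[-w_-,\,w_+]}g,&-w_-\le w_+,\\ \min_{[w_+,\,-w_-]}g,&\text{otherwise.}\end{cases}
$$
A *mark* is a function of one of four types, where $\sigma$ is a sign and $a$ is an *offset*.

| Type | $\varphi(w)$ |
|---|---|
| wire | $w_\sigma+a$ |
| gate | $\operatorname{clip}_I(w_\sigma+a)$ |
| fork | $\operatorname{clip}_I(F_g(w))$ |
| leaf | a constant $c$, with $I=\{c\}$ |

In a fork, $g$ is $1$-Lipschitz and constant on either side of a stored interval $J$. Gates, forks, and leaves are *landmarks*, and $I$ is their *output interval*.

A *system* assigns a distribution of marks to every pair $(y,s)$, with only leaves at time $T$. Its *solution* is
$$
u(x,s)=\mathbb E\big[\varphi(u(y,+),u(y,-))\big],
$$
where $y\sim P(x)$ and $\varphi$ is drawn for $(y,s)$. A *run* from $(x,s)$ draws this pair. It continues from $(y,\sigma)$ after a wire or gate, and ends at a fork or leaf.

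The initial system $S_0$ has forks with $g=sf_y$ and $I=J=[-1,1]$, and leaves $sf_y(0)$ at time $T$. Its solution is $sZ(x)$.

**One compression stage.** To build a $(D,\delta)$-predictor, fix a sufficiently large absolute constant $k_*$. Set $k_n=k_*$ and $k_i=k_{i+1}^{6/5}$, where $n\ge1$ is minimal subject to $k_0\ge\max\{T,1/\delta\}$. Stage $i<n$ transforms $S_i$ into $S_{i+1}$. Suppressing the index $i$, its parameters are
$$
\eta=\delta/k,\qquad \Delta=\delta k^2,\qquad M=k^6,\qquad N=k^{120},\qquad N'=k^{100}=N_{i+1}.
$$
It recursively calls a *fine* $(Dk^2,\eta)$-predictor and a *coarse* $(D/k,\Delta)$-predictor, both for the original problem. Denote their allowances by $r_i^F$ and $r_i^C$.

For now, condition every predictor call and Monte Carlo estimate on meeting its guarantee. Appendix D removes this idealization. Each mark at $(y,s)$ is processed as follows, using fresh randomness.

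1. **Localize forks.** Call the fine predictor at $y$ and put $W=\widehat I\cap J^{+\eta}$. If $|W|\le5\eta$, replace the fork by the leaf $\operatorname{clip}_I g(\operatorname{mid}W)$. Otherwise set $J\leftarrow W^{-2\eta}$ and $g\leftarrow g\circ\operatorname{clip}_J$.

2. **Linearize forks.** Suppose $m=\operatorname{def}(g,J)<\eta$. Reflecting the argument if necessary, write $g(z)=z+a-\psi(z)$ on $J$, where $\psi$ is nondecreasing from $0$ to $m$. With probability $m/\eta$, draw $\theta\sim d\psi/m$ and replace $g$ on $J$ by
$$z+a-\min\{\eta,(z-\theta)_+\}.$$
Otherwise replace it by $z+a$. In the latter case the mark is a gate, with $\sigma=-1$ exactly if we reflected.

3. **Bound outputs.** For each gate or fork, call the coarse predictor at $y$. Compute $h=\varphi(\max\widehat I,-\min\widehat I)$ and set $I\leftarrow I\cap[h-\Delta,h]$.

4. **Cut forks.** With probability $1/M$, replace a fork by the leaf $\max I$.

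5. **Compress gates.** Apply the shrinking and thinning operations of Lemma 4 below.

Step 4 introduces bias. The next lemma lets us charge that bias to the budget.

**Lemma 3 (Few forks).** *After Step 2, the mark at $(y,s)$ is a fork with probability at most $\operatorname{def}(f_y,B_{r_i^F}(y))/\eta$.*

Step 5 must remain valid after later stages change the surviving marks. A *refinement* of a system keeps its wires and leaves. It may randomly shrink a gate's output interval, or replace the gate by a leaf inside that interval. It may replace a fork by any landmark whose output interval is contained in the old one.

**Lemma 4 (Gate compression).** *Suppose that all output intervals have length at most $\Delta$. Suppose also that every run has at most $N$ landmarks in expectation and ends at a fork with probability at most $1-1/M$. Appendix B.1 gives three rounds of gate shrinking and assigns a probability $\pi$ to each remaining gate, with the following properties.*

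*(a) In each round, the new output interval contains a point within $\eta$ of the gate's output under the current solution.*

*(b) Label each gate "dropped" with probability $1-\pi$, "cut" with probability $\pi/N'$, and "kept" otherwise. Take any refinement that changes only forks and kept gates. Then thin it, by turning dropped gates into wires and cut gates into the leaves $\max I$. Thinning changes the solution by at most $2\eta$ at every site.*

These hypotheses hold at every stage. Step 3 gives the length bound, and Step 4 gives the fork bound. After Step 5, a mark conditioned on being a landmark is a leaf with probability at least $1/N'$. The landmark count of a run in the next stage is thus dominated by a geometric variable of mean $N'$. At stage $0$, it is at most $T\le N_0$.

**Proof sketch of Theorem 2.** Apart from Step 4, a stage contributes error $O(\eta)$ that does not accumulate over time. Lemmas 1 and 3 show that Step 4 uses budget at most $4D/k$. The solution of $S_n$ therefore gives an interval satisfying (2). This system has constant expected landmark depth and output intervals of length $O(\delta)$, so it can be evaluated with constantly many samples.

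Stage $i$ makes $k_i^{O(1)}$ predictor calls in total. Each call increases the product $D\delta$ by a factor $k_i$, and the resulting cost recurrence has a polynomial solution. Appendices C and D give the complete argument.

**Interpretation.** The fine predictor identifies the nearly linear part of a link that matters. The coarse predictor supplies values at which the recursion can be cut. Each improves on one parameter of the target predictor and relaxes the other by a larger factor. This makes both calls cheaper than the original task.

**Unbounded links.** Theorem 2 also holds if boundedness is replaced by $\mathbb E_{y\sim P(x)}f_y(0)^2\le1$ for all $x$. In that case $|Z|\le T$. Clipping all links to $[-K,K]$ changes $Z(x_0)$ by at most $T(T+1)^2/K$. It suffices to choose $K=2T(T+1)^2/\varepsilon$ and rescale.

## 4 Lower Bounds and Expansive Links

Error amplification is the only source of superpolynomial worst-case cost.

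**Theorem 5 (Dependence on the Lipschitz constant).** *Let $L\ge1$, $\Gamma=L^{T-1}$, and $\varepsilon\le1/4$. For $L$-Lipschitz links with values in $[-1,1]$, the minimax number of simulator calls for accuracy $\varepsilon$ and success probability $3/4$ lies between $\Omega(T+\Gamma^2/\varepsilon^2)$ and $(T\Gamma/\varepsilon)^{O(1)}$.*

*Proof.* For $y$ at time $t$, define $\widetilde f_y(z)=L^{t-T}f_y(L^{T-1-t}z)$. These links are $1$-Lipschitz, take values in $[-1,1]$, and have root value $Z(x_0)/\Gamma$. Theorem 2 gives the upper bound.

For the lower bound, let the chain be deterministic until time $T-1$, with links $\operatorname{clip}_{[-1,1]}(Lz)$. The last link is a random constant in $\{-1,1\}$ with mean either $2\varepsilon/\Gamma$ or $-2\varepsilon/\Gamma$. The two root values are $\pm2\varepsilon$. Reaching the last layer takes $T$ calls. Each observation there has KL divergence $O(\varepsilon^2/\Gamma^2)$ between the two instances, so Pinsker's inequality gives the other term. ∎

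## 5 Nonlinear Bellman and Evolution Equations

**Nonlinear policy evaluation.** Nonlinear Bellman equations (van Hasselt et al., 2019) have the form (1) on a time-homogeneous chain with no terminal time. The state includes the last reward. Suppose that the links map into $[-1,1]$ and are $\gamma$-Lipschitz with $\gamma<1$. Truncation at depth $T=\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$ changes the fixed point by at most $\varepsilon/2$. Theorem 2 therefore evaluates it at any given state at cost $((1-\gamma)\varepsilon)^{-O(1)}$. The exponent is independent of $\gamma$.

**Dissipative semilinear equations.** Consider $\partial_tU=\mathcal LU+G(x,U)$ with $U(0,\cdot)=h$. Here $\mathcal L$ generates a Markov process $Y$ that can be sampled at given times. Assume that $|h|\le1$, that $G(x,\cdot)$ is nonincreasing and $\lambda$-Lipschitz, and that $G(x,1)\le0\le G(x,-1)$. Then $f_x(z)=z+G(x,z)/\lambda$ is a $1$-Lipschitz map of $[-1,1]$ into itself. The mild solution satisfies
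$$
U(t,x)=\mathbb E_x\Big[e^{-\lambda t}h(Y_t)+\int_0^t\lambda e^{-\lambda s}f_{Y_s}\big(U(t-s,Y_s)\big)\,ds\Big].
$$
This is a nested expectation over the arrivals of a rate-$\lambda$ Poisson process. Truncation at depth $T$ causes error at most $\lambda t/T$, by Markov's inequality. Hence $U(t,x)$ can be estimated with $((1+\lambda t)/\varepsilon)^{O(1)}$ process samples in every dimension.

## 6 Related Work

**Nested and Multilevel Monte Carlo.** Rainforth et al. (2018) analyze nested averages at arbitrary depth. Building on multilevel methods (Giles, 2008), Zhou et al. (2023) give unbiased estimators for optimal stopping. Syed and Wang (2023) treat general repeatedly nested expectations and are closest to our setting. These works optimize the dependence on accuracy at fixed depth.

**Simulation-Based Planning.** Sparse sampling (Kearns et al., 2002) has cost independent of the state space and exponential in the horizon. We use it on the final compressed system. Goldberg and Chen (2018) and AmaniHamedani et al. (2026) develop recursive estimators for correlated optimal stopping. Cetin et al. (2025) and Zhang and Jaillet (2025) evaluate gradient methods on demand in multistage convex problems. These last four works use an optimization structure that (1) need not have.

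**Recursion over Accuracy.** Calling an estimator recursively at lower accuracy is central to multilevel Picard methods (Hutzenthaler et al., 2020; Beck et al., 2025) and to SmoothCruiser (Grill et al., 2019). We borrow this principle. Their bounds are not jointly polynomial in inverse accuracy and the horizon parameter. Our recursion uses two accuracy parameters and also reduces the number of nonlinear steps.

## 7 Conclusion

Scalar nested expectations with nonexpansive links can be estimated in time polynomial in depth and inverse accuracy. For general Lipschitz links, the only additional parameter needed is the total error amplification. Finding the optimal exponent and a practical estimator with a comparable guarantee remain open.

## A Preliminaries and Conventions

*Proof of Lemma 1.* Write $B=B_r$ and $\omega(y)=|B(y)|-|f_y(B(y))|\ge0$. The identity $|B(x)|=\mathbb E[|B(y)|-\omega(y)+2r(y)]$ telescopes to
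$$
|B(x)|+\mathbb E_x\sum_{j>t}\omega(X_j)\le2\|r\|.
$$
A maximizer and a minimizer of $f_y$ on $B(y)$ are at least $|B(y)|-\omega(y)$ apart. Moving them outward to the endpoints takes total distance at most $\omega(y)$. Thus $\operatorname{def}(f_y,B(y))\le2\omega(y)$. ∎

Every mark is nondecreasing in $w$ and $1$-Lipschitz in the maximum norm. For $F_g$, both properties hold on each of its two half-planes, and the formulas agree on their boundary. Consequently, backward induction shows that $U\le\mathbb E\varphi(U)$ at all sites implies $U\le u$, and likewise with both inequalities reversed. We call this the *comparison principle*.

We take $k_*$ large enough that $\sum_i1/k_i\le1/100$ and $\eta_{i-1}\le\eta_i/3$. In particular,
$$
2\sum_{j<i}\eta_j\le\eta_i.\tag{3}
$$

## B Full Proof of Gate Compression

Put $R=\Delta/\eta=k^3$, $\ell=\lceil N^{1/3}\rceil$, and $\zeta=\eta/N$. Constants in this appendix do not depend on $k_*$. A gate's *input* is $a+u(y,\sigma)$, and its *push* is its output minus its input.

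### B.1 The three shrinking rounds

**Round 1: Bounding pushes.** Let $\mu(v)$ be the expected sum of the wire offsets before the first landmark, plus the midpoint of that landmark's output interval. In every refinement, $|u(v)-\mu(v)|\le\Delta/2$.

For each gate, estimate $a+\mu(y,\sigma)$ within $\Delta/2$. If the estimate is farther than $\Delta$ from $I$, replace the gate by a leaf at the nearest endpoint, which is its current output. Otherwise, if $|I|<\eta$, replace it by a leaf at its midpoint.

At every remaining gate, in every refinement, the input is within $3\Delta$ of every point of $I$. In particular, pushes have magnitude at most $3\Delta$. If a later refinement makes such a gate a leaf, we continue to treat it as a gate with a one-point interval.

**Round 2: Rounding endpoints.** Along a run, independently declare each gate a *stop* with probability $1/\ell$. The final fork or leaf is always a stop. Call the present midpoint of a landmark's output interval its *center*. Let $b(v)$ be the expected sum of all offsets before the first stop, plus that stop's center. In every refinement, telescoping gives
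$$
u(v)-b(v)=\mathbb E\big[\text{sum of pushes before the stop}+\text{its output}-\text{its center}\big].\tag{4}
$$
Hence $|u-b|\le3\ell\Delta$. Call $a+b(y,\sigma)$ the gate's *base*. Every point of $I$ is within $6\ell\Delta$ of the base.

Estimate the base by $\widehat b$ within $\zeta$, and round $I$ inward to
$$
I=[\widehat b+l\eta,\ \widehat b+h\eta],\qquad l,h\in\mathbb Z.
$$
This interval is nonempty because previously $|I|\ge\eta$. Its labels satisfy $|l|,|h|\le7\ell R$.

**Round 3: Bounding inputs.** For an integer $|j|\le7\ell R$, the *lower rule at level $j$* follows a run until one of two things happens.

- It meets a stop, and receives $\min\{j\eta,-\Delta\}$.
- It meets a gate that is not a stop and has $l\ge j$ or $h<j$, and receives $\eta\min\{j,l\}$.

Let $p_j(v)\le j\eta$ be its expected payoff from $v$, and set
$$
O^-(v)=b(v)+\max_jp_j(v)-\zeta.
$$
Define upper rules and $O^+$ by reflecting all values.

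Give a gate the number $o^-=\operatorname{clip}_I(a+O^-(y,\sigma))$, and give a fork or leaf the number $o^-=\min I$. We claim that
$$
O^-(v)\le\mathbb E\big[\text{wire offsets}+o^-(\text{first landmark})\big].\tag{5}
$$
Fix $j$ and expand $b(v)+p_j(v)-\zeta$ at the first landmark. If the rule halts there, the landmark contributes at most $\min I$. Otherwise $l<j\le h$, and it contributes $a+b(y,\sigma)+p_j(y,\sigma)-\zeta$. This is at most both $a+O^-(y,\sigma)$ and $\max I$, hence at most $o^-$. This proves (5). Backward induction and symmetry now give $O^-\le u\le O^+$.

For each gate, compute an interval $[\widehat O^-,\widehat O^+]$ containing $a+[O^-(y,\sigma),O^+(y,\sigma)]$, with each endpoint accurate within $2\zeta$. Replace $I$ by
$$
I'=\operatorname{clip}_I([\widehat O^-,\widehat O^+]).
$$
This contains the current output, completing the proof of Lemma 4(a).

By (5) and its reflection, every refinement of the resulting system satisfies $O^--2\zeta\le u\le O^++2\zeta$. In every such refinement, the distance from the gate's input to $I'$ is therefore at most
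$$
\kappa=2\zeta+\max\{0,\ \min I-\widehat O^-,\ \widehat O^+-\max I\}.\tag{6}
$$
Set $\pi=\min\{1,\kappa/\eta\}$.

The *loss* of the lower rule at level $j$ is $j\eta$ minus its payoff. Let $q^-=l\eta-p_l(y,\sigma)$ be the expected loss of the lower rule at the gate's own level $l$. Let $q^+$ be its counterpart for the upper rule at level $h$. Both are nonnegative, and the definitions give
$$
\kappa\le6\zeta+q^-+q^+.\tag{7}
$$

### B.2 Cutting gates within one run

Fix a refinement as in Lemma 4(b), with solution $u$. Define $u^+$ by replacing cut gates with their leaves, while freezing the outputs of all run-ending marks at their values under $u$. Runs here are those of the system before this refinement. Dropped gates still act as gates. Then $u^+\ge u$. We prove
$$
u^+(v)-u(v)\le O(\Delta R^3N^{2/3}/N').\tag{8}
$$

Number the landmarks of a run from $v$ by $t=1,2,\dots$. Let $\mathcal F_t$ contain all data and coins through landmark $t$, including the stop coins. Write $o_t,o_t^+$ for the two outputs and $d_t$ for the push under $u$. Let $\rho$ be the first index at which the gate is cut, the run ends, or $o_t=o_t^+$.

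For $t<\rho$, the two outputs differ. The lower one is thus not clipped downward, and the upper one is not clipped upward. Hence
$$
d_t\ge0,\qquad o_t^+-o_t\le\mathbb E[o_{t+1}^+-o_{t+1}\mid\mathcal F_t]-d_t.
$$
Summing gives
$$
u^+(v)-u(v)+\mathbb E\sum_{t<\rho}d_t
\le\Delta\Pr(\rho\text{ is cut})
\le\frac{\Delta}{N'}\Big(1+\mathbb E\sum_{t<\rho}\pi_t\Big).\tag{9}
$$
In particular, $\mathbb E\sum_{t<\rho}d_t\le\Delta$. It remains to bound the last sum in (9).

**Heavy gates.** Split the gates into blocks, starting a new block at each stop. The expected number of blocks is at most $1+N/\ell$. Let $Y_t$ be the gate's output minus its base, so $|Y_t|\le6\ell\Delta$. Call the gate *heavy* if $|Y_t|>5\Delta$.

At a heavy gate, (4) implies that the conditional expected sum of absolute pushes in the rest of its block is at least $\Delta$. Let $H$ count blocks with a heavy gate before $\rho$. Apply this inequality at the first heavy gate of each such block. From any gate onward, a block has at most $\ell$ gates in expectation, so
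$$
\Delta\,\mathbb EH\le\mathbb E\sum_{t<\rho}d_t+3\Delta\ell\le4\Delta\ell.
$$

The *light part* of a block is its longest initial segment of nonheavy gates before $\rho$. The expected number of gates before $\rho$ outside light parts is at most $\ell\,\mathbb EH\le4\ell^2$.

Call a nonempty light part *interrupted* if the next landmark is not a stop. That landmark is either a heavy gate before $\rho$ or the gate at $\rho$. The expected number of interrupted parts is thus at most $5\ell$.

**Light gates.** At each gate of a light part, start the lower rule at its level $l$ on the remainder of the run. Its conditional expected loss is $q_t^-$. All labels in the part are $O(R)$ in magnitude, so only $O(R)$ levels occur. At most one rule per level is pending at any time, since a gate that starts one halts the previous one.

Rules pending at the end of the part have total loss $O(R\Delta)$ if the part is not interrupted, and $O(R\ell\Delta)$ otherwise.

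A level-$j$ rule that halts inside the part with positive loss loses $O(\Delta)$. It starts where $Y_t\ge j\eta-\zeta$ and halts where $Y_t\le(j-1)\eta+\zeta$. Such rules therefore give disjoint downcrossings of an interval of length at least $\eta/2$.

Append one final value to the sequence $(Y_t)$ of the light part. Use the next $Y_t$ if the part is interrupted, and the stop's output minus its center otherwise. By (4) and $d_t\ge0$, this is a supermartingale. Its final value has magnitude at most $6\ell\Delta$ in the first case and at most $\Delta$ in the second.

Doob's inequality bounds the expected number of upcrossings of $[a,b]$ by $\mathbb E(a-Y_{\rm final})_+/(b-a)$, and there is at most one more downcrossing. Conditional on the start of the part, each level thus has
$$
O\big(R+R\ell\Pr(\text{interrupted})\big)
$$
expected crossings. Multiplying by $O(R)$ levels and loss $O(\Delta)$, and adding the pending rules, bounds the expected total loss by $\eta\cdot O(R^3+R^3\ell\Pr(\text{interrupted}))$. Upper rules obey the same bound, using upcrossings.

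Summing over blocks and using (7) gives
$$
\mathbb E\sum_{t<\rho}\pi_t
\le\frac{6N\zeta}{\eta}+4\ell^2+O\big(R^3(1+N/\ell+\ell^2)\big)
=O(R^3N^{2/3}).
$$
Together with (9), this proves (8).

### B.3 Completing the thinning argument

Let $u'$ solve the system with cuts applied and no outputs frozen. Put $e=\sup_v|u'(v)-u(v)|$, which is finite. A run ends at a fork with probability at most $1-1/M$, so $|u'-u^+|\le(1-1/M)e$. By (8),
$$
e\le O(M\Delta R^3N^{2/3}/N')=\eta\cdot O(k^{6+12+80-100})\le\eta
$$
when $k_*$ is large.

Next turn dropped gates into wires. We show that the new solution is at most $u'+\eta$, using the comparison principle. Marks other than gates satisfy the required inequality by nonexpansiveness. Consider a gate whose input under $u'$ is $z$, and raise that input to $z+\eta$.

If $z\le\max I'$, the output rises by at most $\eta$ whether or not the gate is dropped. If $z>\max I'$, the output of a kept or cut gate does not change. By (6), the expected increase is then at most
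$$
(1-\pi)(\eta+\kappa)\le\eta.
$$
The lower bound $u'-\eta$ is symmetric. This proves Lemma 4(b). ∎

## C Correctness of the Predictor

### C.1 Proof of Lemma 3

Every fork of $S_i$ has $Z(y)\in J^{+\eta_i}$. This holds initially. If it holds at stage $i$, then $Z(y)\in W$, so the new $J$ is within $2\eta_i\le\eta_{i+1}$ of $Z(y)$. Step 1 also ensures $|J|>\eta$ and
$$
J_{\rm new}\subseteq J_{\rm old}\cap B_{r_i^F}(y)^{-\eta}.\tag{10}
$$

For a fixed $(y,s)$ and an interval $A$, define
$$
\Phi_i(A)=\mathbb E\big[\operatorname{def}(g,A\cap J)\,\mathbf 1\{\text{the mark in }S_i\text{ is a fork}\}\big].
$$
We claim that $\Phi_{i+1}(A)\le\Phi_i(A^{+\eta})$. Only Step 2 can increase this quantity. Suppose it resamples a fork with $A\cap J\ne\varnothing$, and put $A'=A^{+\eta}\cap J$.

The new defect on $A\cap J$ is at most $\eta\,\mathbf 1\{\theta\in A'\}$ if the mark remains a fork. Its expectation is therefore at most the increase of $\psi$ over $A'$. Since $|A'|\ge\eta>m$, this increase equals $\operatorname{def}(g,A')$. The claim follows.

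By (3), $\Phi_i(A)\le\operatorname{def}(f_y,A^{+\eta_i})$. A fork survives Step 2 with probability at most $\operatorname{def}(g,J)/\eta$. Applying (10) with $A=B_{r_i^F}(y)^{-\eta}$ proves the lemma. ∎

### C.2 The allowance

Define
$$
r(y)=\sum_{i<n}\Big[r_i^C(y)+\frac{\Delta_i}{M_i\eta_i}\operatorname{def}\big(f_y,B_{r_i^F}(y)\big)\Big].\tag{11}
$$
This does not depend on the queried state. By Lemma 1,
$$
\|r\|\le\sum_{i<n}\big(D/k_i+4Dk_i^2/k_i^3\big)\le D.
$$
Write $B=B_r$ and $\overline B(x,s)=\max\{sz:z\in B(x)\}$. The band $B$ contains the band of every coarse predictor.

### C.3 Comparison with the band

At any point in the construction, form a *restored system* by undoing all thinning. Each dropped or cut gate is restored to its form just before thinning. The actual and restored solutions differ by at most
$$
2\sum_{\text{completed }j}\eta_j.\tag{12}
$$
To see this, start with the restored system and apply the thinnings in chronological order. When thinning $j$ is applied, all later changes present form a refinement of its forks and kept gates. Lemma 4(b) therefore applies each time.

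For a mark at $(y,s)$ and $c\ge0$, put
$$
\varphi^-(c)=\varphi(Z(y)-c,-Z(y)-c),\qquad
\varphi^+(c)=\varphi(\overline B(y,+)+c,\overline B(y,-)+c).
$$
For a fork, these are the clipped minimum of $g$ on $\{Z(y)\}^{+c}$ and the clipped maximum of $g$ on $B(y)^{+c}$.

We maintain a constant $c$ and a function $r'\le r$ such that the restored system satisfies
$$
\mathbb E\varphi^-(c)\ge sf_y(Z(y))-c,\qquad
\mathbb E\varphi^+(c)\le\max_{B(y)}sf_y+c+r'(y).\tag{13}
$$
Initially $c=0$ and $r'=0$. By comparison, (13) places the restored solution between $sZ-c$ and $\overline B+c$.

Call an operation *$e$-safe* if, conditional on the old mark,
$$
\mathbb E\varphi_{\rm new}^-(c+e)\ge\varphi^-(c)-e,\qquad
\mathbb E\varphi_{\rm new}^+(c+e)\le\varphi^+(c)+e.
$$
Unchanged marks satisfy these inequalities. A safe operation preserves (13) with $c+e$ in place of $c$. Shrinking an output interval to $I'$ is $e$-safe whenever
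$$
\max I'\ge\varphi^-(c)-e,\qquad \min I'\le\varphi^+(c)+e.\tag{14}
$$

**Step 1 is $3\eta$-safe.** A new leaf is within $3\eta$ of $\operatorname{clip}_I g(Z(y))$, which lies between $\varphi^-(c)$ and $\varphi^+(c)$. Otherwise, let $A$ be either $\{Z(y)\}^{+c}$ or $B(y)^{+c}$. The interval $A^{+3\eta}$ meets the new $J$, so $\operatorname{clip}_J$ maps it into itself. The claim follows because $g$ is $1$-Lipschitz.

**Step 2 is $2\eta$-safe.** After the reflection, every possible new function is nondecreasing. Their mean on $J$ is $\bar g(z)=z+a-\bar\psi(z)$, where
$$
\bar\psi(z)=\int\min\{1,(z-\theta)_+/\eta\}\,d\psi(\theta)\le\psi(z).
$$
Thus $\bar g(z-2\eta)\ge g(z)-2\eta$ for all real $z$.

We also have $\bar g(z+2\eta)\le g(z)+2\eta$. Let $z_0$ and $z_1$ be the projections of $z$ and $z+2\eta$ onto $J$. If $z_1-z_0\ge\eta$, use $\bar\psi(z_1)\ge\psi(z_0)$. Otherwise use $\bar\psi\ge0$ and $\psi<\eta$.

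These inequalities prove safety before the outer clip. To include it, note that all outcomes at a fixed input are within $\eta$ of one another. For the upper inequality, if some outcome is below $\min I$, every clipped outcome is at most $\min I+\eta$. If none is, the expected clipped outcome is at most the minimum of $\max I$ and the unclipped mean. Either case gives the bound. The lower inequality is symmetric.

**Step 3 is $0$-safe.** Since $Z(y)\in\widehat I\subseteq B(y)^{+\Delta}$, we have $h\ge\varphi^-(c)$ and $h-\Delta\le\varphi^+(c)$. Also $\min I\le\varphi^+(c)$. Thus (14) holds.

**Step 4 uses the allowance.** A cut cannot decrease an output and increases it by at most $\Delta$. By Lemma 3, it preserves (13) after the second stage-$i$ term of (11) is added to $r'$.

**Each shrinking round in Step 5 is $2\eta$-safe.** By (3), (12), and (13), the actual output of a gate lies in $[\varphi^-(c)-\eta,\varphi^+(c)+\eta]$. Lemma 4(a) then gives (14).

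A stage therefore increases $c$ by at most $11\eta$. Adding (12), and using $13\sum_i\eta_i\le\delta/4$, shows that the solution $u_n$ of $S_n$ satisfies
$$
sZ(x)-\delta/4\le u_n(x,s)\le\overline B(x,s)+\delta/4.
$$
If $\widehat u_\pm$ estimate $u_n(x,\pm)$ within $\delta/4$, then
$$
\widehat I=[-\widehat u_--\delta/2,\ \widehat u_++\delta/2]\tag{15}
$$
satisfies (2). At time $T$, the predictor returns $\{0\}$.

## D Implementation and Cost

### D.1 Simulating one stage

The systems are sampled only on demand. Let $\mu_i$ be the function $\mu$ of Appendix B.1 for $S_i$. We access $S_i$ through two requests.

- $\mathrm{Next}_i(v)$ samples the first landmark of a run from $v$, with its state and data.
- $\mathrm{Mean}_i(v)$ estimates $\mu_i(v)$ within $\xi_i=\delta k_i^{-800}$.

For $S_0$, the first request takes one simulator call. The second takes $k_0^{O(1)}\log(1/\beta)$ calls at failure probability $\beta$.

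Every output interval of $S_i$ has length at most $w=2\delta k_i^3$. For a landmark $m$ of $S_i$, let $c_m$ be its midpoint at the start of the stage. Follow a run through gates that survive Round 1, and halt at some landmark with a payoff $h$ in its initial output interval. Expanding at each landmark gives
$$
\mathbb E[\text{all offsets passed}+h]
=\mu_i(v)+\mathbb E\Big[\sum_{m\text{ passed}}\big(a_m+\mu_i(y_m,\sigma_m)-c_m\big)+h-c_{\rm halt}\Big].\tag{16}
$$
The last difference is at most $w$ in magnitude, and each summand is $O(w)$ by the test in Round 1.

The number of summands has mean at most $N$ and an exponential tail on scale $N$. The random variable in (16) therefore has second moment $O(N^2w^2)$. Substituting $\mathrm{Mean}_i$ for $\mu_i$ adds bias at most $(N+1)\xi_i\le\frac12\min\{\zeta,\xi_{i+1}\}$. Median-of-means estimation thus attains accuracy $\min\{\zeta,\xi_{i+1}\}$ from $k_i^{O(1)}\log(1/\beta)$ runs.

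Formula (16) covers the function $\mu$ in Round 1, the function $b$ in Round 2, and $\mu_{i+1}$. Round 3 also needs $O(\ell R)$ expected payoffs of rules. These are bounded by $O(\ell\Delta)$ and are estimated directly.

These estimates have bounded nesting depth. Steps 1–4 need one $\mathrm{Next}_i$ request and at most two amplified predictor calls per landmark. Each shrinking round uses runs of the system produced just before it. Requests to $S_{i+1}$ use runs of the fully processed marks.

Amplify every estimate, and abort any run that exceeds $N$ times a sufficiently large logarithmic factor. A union bound then gives an absolute constant $C_1$ with the following property. Given ideal access to $S_i$, a request to $S_{i+1}$ can be answered within total variation distance $\beta$ of its ideal law using at most
$$
\big(k_i\log(2/\beta)\big)^{C_1}\tag{17}
$$
requests to $S_i$, predictor calls, and other steps. Here the ideal law conditions each estimate separately on success. All calls use fresh randomness, so this conditioning preserves the independence used in Appendices B and C.

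### D.2 Evaluating the final system

In $S_n$, the first landmark of every run is a leaf with probability at least $1/N_n$. Moreover,
$$
u_n(v)=\mu_n(v)+\mathbb E\big[\varphi(u_n(y,+),u_n(y,-))-\operatorname{mid}I\big],
$$
where the expectation is over that landmark. The quantity being averaged is $O(\delta)$, because $k_n=k_*$ is constant.

At recursion depth zero, estimate $u_n$ by $\mathrm{Mean}_n$, with error $e_0=O(\delta)$. At depth $j+1$, average the displayed expression using amplified depth-$j$ estimates. Constantly many samples give error at most
$$
e_{j+1}=(1-1/N_n)e_j+\delta/(8N_n)
$$
with any prescribed constant confidence. After constantly many levels, $e_j\le\delta/4$. Hence an absolute constant number $Q_n$ of requests produces (15) with probability at least $7/8$.

### D.3 The cost recurrence

Let $Q_i$ bound the total number of requests to $S_i$, predictor calls, and other steps made by stage $i$. Apply (17) with $\beta=1/(k_iQ_{i+1})$. For an absolute constant $C_2$,
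$$
Q_i\le Q_{i+1}\big(k_i\log(2Q_{i+1})\big)^{C_2}.
$$
Since $k_{i+1}=k_i^{5/6}$, downward induction gives $Q_i\le k_i^{C_3}$ for a sufficiently large absolute constant $C_3$. This constant does not depend on the cost of a predictor call.

Answer each request to $S_0$ with failure probability $1/(k_0Q_0)$. The real and ideal executions can then be coupled to agree except with probability $2\sum_i1/k_i<1/8$. Thus the procedure is a $(D,\delta)$-predictor.

If $\delta\ge2$, the output $[-1,1]$ is valid with $r=0$. If $D\ge2T$, it is valid before time $T$ with $r=2$. These are the base cases. In every other case, put $\Lambda=4T/(D\delta)$. Then $\Lambda>1$ and $1/\delta\le\Lambda$, so $k_0=O((T\Lambda)^{6/5})$.

Both predictors called at stage $i$ have parameter $\Lambda/k_i$. The recursion therefore terminates. Its worst-case cost over parameters at most $\Lambda$ satisfies
$$
\mathrm{Cost}(\Lambda)\le(2T\Lambda)^{C_4}+\sum_{i<n}k_i^{C_3}\,\mathrm{Cost}(\Lambda/k_i),
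$$
where the first term includes calls answered by a base case. Take $\alpha=\max\{C_4,C_3+1\}$. Since $\sum_i1/k_i\le1/2$, induction gives
$$
\mathrm{Cost}(\Lambda)\le2(2T\Lambda)^\alpha.\tag{18}
$$

*Proof of Theorem 2.* Replace each link, when encountered, by its linear interpolant on a grid of $[-1,1]$ with mesh at most $\varepsilon/T$. This preserves the hypotheses and changes $Z(x_0)$ by at most $\varepsilon/2$. Each stage adds only constantly many linear pieces. Every operation on a link counted in (18) therefore takes polynomially many arithmetic operations.

Run the predictor with $D=\delta=\varepsilon/4$. By Lemma 1, a successful output has length at most $\varepsilon$. Its midpoint is thus within $\varepsilon$ of the original value. The cost is $(T/\varepsilon)^{O(1)}$ by (18), and the median of $O(\log(1/\beta))$ independent repetitions has the required confidence. ∎
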